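# Sub-Exponential Designs Make Non-linear Regressions Computationally Hard to Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guo, Guan, Li and Xu gave efficient estimators for the stochastic linear combination of non-linear regressions under Gaussian and certain sub-Gaussian designs, and asked what happens under sub-exponential designs. We show that the computational complexity changes between these two tail classes. Assume the Exponential Time Hypothesis. For every non-affine Lipschitz link, estimating the least squares parameter to constant accuracy under an isotropic sub-exponential design in $\mathbb R^p$ takes time $p^{\tilde\Omega(\log p)}$. This holds however many samples are available, although $O(p)$ samples suffice statistically. The same bound holds in two correctly specified noiseless models: a ReLU with a unit-norm parameter, and the unconstrained sum of a quadratic and a linear link. The tails are responsible, since all three problems take polynomial time under every sub-Gaussian design.

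## 1. Introduction

We consider the following model from [1].

**Definition 1.** We observe i.i.d. copies of $(x,z,y)\in\mathbb R^p\times\mathbb R^k\times\mathbb R$. They follow the *stochastic linear combination of non-linear regressions* if
$$y=\sum_{j=1}^k z_jf_j(\langle\beta_j^*,x\rangle)+\epsilon. \tag{1}$$
The links $f_j$ are known, $x,z,\epsilon$ are independent and centered, and the $z_j$ are i.i.d. with unit variance.

Taking $k=1$ gives non-linear regression, and setting every $z_j$ to $1$ gives a two-layer network. In each case $\beta^*$ minimizes the risk
$$R(\beta)=\mathbb E\Big(y-\sum_j z_jf_j(\langle\beta_j,x\rangle)\Big)^2 .$$
When (1) is only a working model, a minimizer of $R$ remains the natural target.

The estimator of [1] rescales ordinary least squares. Its analysis uses Stein's lemma for Gaussian $x$ and the zero-bias transformation for a class of sub-Gaussian $x$. Sub-exponential designs are the second open problem of that paper. Statistically they cause little trouble, so one might expect only a loss of logarithmic factors. We ask:

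**Can a parameter that is efficiently estimable under sub-Gaussian designs also be estimated efficiently under sub-exponential designs?**

Under the Exponential Time Hypothesis (ETH), the answer is no. In each of the first three settings below, $O(p)$ samples determine the parameter to a prescribed small constant accuracy, but no polynomial-time algorithm reaches accuracy $0.3$.

1. A single Lipschitz link is fitted by least squares over the unit ball. The problem is hard for *every* non-affine link, even when the tails exceed Gaussian tails by an arbitrarily small sub-exponential term (Theorem 1).
2. Model (1) holds exactly, the link is a rectifier such as ReLU, and $\|\beta^*\|=1$ (Theorem 2).
3. The model $y=\langle\beta_1^*,x\rangle^2+\langle\beta_2^*,x\rangle+\epsilon$ holds exactly, with no constraint on the parameters (Theorem 3).
4. For comparison, each of these problems takes polynomial time when the design is sub-Gaussian (Theorem 4).

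One case is not settled here: model (1) holding exactly, with random $z$, a non-monotone link and no knowledge of $\|\beta^*\|$.

Section 2 discusses earlier work and Section 3 collects the tools. Sections 4 and 5 treat sub-exponential and sub-Gaussian designs. Section 6 contains the proofs and Section 7 lists open questions.

## 2. Related Work

The proportionality between $\beta^*$ and ordinary least squares goes back to Brillinger [2]. It was extended through the zero-bias transformation [3] in [4, 1]. The estimator of [5] normalizes $\|\beta_j^*\|=1$ and needs the density of $x$. For monotone links, a well-specified model can be predicted efficiently under any bounded design [6]. Constant-factor approximations of the optimal risk are known for ReLU-like links under well-behaved sub-exponential designs [7].

Earlier lower bounds concern other regimes. The training hardness of [8] uses worst-case designs. The superpolynomial bounds for Gaussian designs need an accuracy that tends to zero [9] or a frequency that grows with $p$ [10]. The gaps in [11] close once polynomially many samples are available. To our knowledge, no superpolynomial bound was known for a fixed link, bounded parameters, constant accuracy and an isotropic design with exponential tails.

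Our source of hardness is the best separable state problem, whose ETH lower bound is due to Harrow and Montanaro [13], building on [12]. We include a short proof of the real symmetric version that we need, using the induction of Soleimanifar and Wright [14]. The closest earlier use of this problem is the hardness of the $2\to4$ norm [15]. What is new here is its realization inside light-tailed, statistically well-posed regression problems, including exactly specified ones.

Section 5 uses recent structural results on sub-Gaussian vectors [17, 18, 19]. Its search combines matrix multiplicative weights [20] with an enumeration in the spirit of [21].

## 3. Preliminaries

**Definition 2.** For $\alpha\in\{1,2\}$, let $\|X\|_{\psi_\alpha}=\sup_{m\ge1}m^{-1/\alpha}\|X\|_{L^m}$. For a vector, take the supremum over its unit projections. The case $\alpha=2$ is *sub-Gaussian* and $\alpha=1$ is *sub-exponential*. A design is *isotropic* if $\mathbb Ex=0$ and $\mathbb Exx^T=I$.

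**Assumption 1.** The number $k$ and the links are fixed, and the links can be evaluated efficiently. For a constant $L$, we have $\|y\|_{\psi_1},\|z_j\|_{\psi_1}\le L$ and
$$|f_j(t)-f_j(t')|\le L(1+|t|+|t'|)\,|t-t'|.$$
The parameter set $\Theta$ is a product of $k$ centered balls, or of $k$ centered spheres, of fixed radius $r$.

Even links cannot distinguish $\beta$ from $-\beta$, so we use $\operatorname{dist}(\beta,\beta')=\max_j\min_\pm\|\beta_j\pm\beta'_j\|$.

**Definition 3.** An instance is *$(\tau,\lambda)$-separated* if $R$ has a minimizer $\beta^*$ on $\Theta$ such that every $\beta\in\Theta$ with $R(\beta)\le R(\beta^*)+\lambda$ satisfies $\operatorname{dist}(\beta,\beta^*)\le\tau$.

**Assumption 2 (randomized ETH, in the sparsified form of [22]).** No bounded-error algorithm decides satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$.

**Lemma 1 (after [12, 13]).** There is an absolute constant $\gamma>0$ with the following property. From a 3-CNF formula with at most $s$ clauses one can compute, in time $\operatorname{poly}(d)$, a subspace $W$ of symmetric $d\times d$ matrices, where $\log d\le\sqrt s\,\log^{O(1)}s$, such that:

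- if the formula is satisfiable, then $uu^T\in W$ for some unit vector $u$;
- otherwise, $\|B\|\le(1-\gamma)\|B\|_F$ for all $B\in W$.

**Lemma 2** ([17, Theorem 1.1] and [18, Proposition 3.3 and Theorem 2.4]). There is an absolute constant $c>0$ with the following property. Let $x$ be centered and finitely supported, with $\|x\|_{\psi_2}\le c$, and let $g$ be an independent standard Gaussian vector. There are $1$-Lipschitz maps $\Psi_x$ such that $\Psi_x(g)$ is standard Gaussian and $\mathbb E[\Psi_x(g)\mid x]=x$.

**Lemma 3** ([19]). If $\|x\|_{\psi_2}\le\kappa$ and $m$ is even, then $(C\kappa\sqrt m)^m\|v\|^m-\mathbb E\langle v,x-\mathbb Ex\rangle^m$ is a sum of squares of polynomials in $v$. Here $C$ is absolute.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. Constants $C,c$ never depend on the dimension. For a symmetric matrix $B$ and a standard Gaussian vector $g$, put $Q(B)=g^TBg-\operatorname{tr}B$. We use the standard facts
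$$\mathbb EQ(B)^2=2\|B\|_F^2,\qquad \mathbb EQ(B)^3=8\operatorname{tr}B^3,\qquad \|Q(B)\|_{L^m}\le\sqrt2\,m\|B\|_F. \tag{2}$$

## 4. Sub-Exponential Case

We first record that there is no statistical obstacle.

**Proposition 1.** Under Assumption 1, suppose that $\|x\|_{\psi_1}\le\kappa$. For every $\lambda>0$, some estimator using $Cp$ samples attains $R(\hat\beta)\le\min_\Theta R+\lambda$ with probability $0.9$. On a $(\tau,\lambda)$-separated instance its error is therefore at most $\tau$.

The lower bounds start from the following observation. For a subspace $W$ of symmetric matrices with orthogonal projection $P_W$, define
$$\xi=P_W(gg^T-I)/\sqrt2\in W. \tag{3}$$
Then $\langle B,\xi\rangle=Q(B)/\sqrt2$ for $B\in W$. By (2), $\xi$ is isotropic in $W$ with $\|\xi\|_{\psi_1}\le1$, *whatever $W$ is*. The directions of largest possible skewness are the positive rank-one matrices in $W$, and by Lemma 1 it is hard to tell whether there are any.

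Call a class of instances **hard** if, under Assumption 2, no randomized algorithm with running time
$$O\big(p^{\,\log p/(\log\log p)^{C_0}}\big)$$
returns, on every instance and with probability $2/3$, a point within distance $0.3$ of a minimizer of $R$. Here $C_0$ is an absolute constant. The algorithm may draw as many samples as it has time to read, to any precision it requests.

**Theorem 1.** Let $k=1$, let $f$ be Lipschitz and not affine, and let $\Theta$ be the unit ball or the unit sphere. For all $\tau\in(0,1/2]$ and $h_0\in(0,1]$, there are $\lambda,L>0$ for which the following class is hard. It consists of the $(\tau,\lambda)$-separated instances in which $|y|\le L$, $z$ is a uniform sign independent of $x$, and $x$ is isotropic with
$$\|\langle v,x\rangle\|_{L^m}\le\sqrt{2m}+2h_0m\qquad\text{for all }\|v\|=1,\ m\ge1. \tag{4}$$

**Remark 1.** Affine links give a linear least squares problem, so the condition on $f$ cannot be weakened. With $h_0=0$ the same class is solvable in polynomial time, by Theorem 4.

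Theorem 1 does not assume that (1) holds. The next two theorems concern exactly specified models, with $\epsilon\sim N(0,\sigma^2)$ for any fixed rational $\sigma\ge0$.

**Theorem 2.** Let $f$ be Lipschitz, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, and let $\Theta$ be the unit sphere. For every $\tau\in(0,1/2]$ there is $\lambda>0$ for which the following class is hard. It consists of the $(\tau,\lambda)$-separated instances of (1) with $k=1$, $\beta^*\in\Theta$, $z$ a uniform sign, and $x$ isotropic with $\|x\|_{\psi_1}\le4$.

**Remark 2.** If $f'$ is Lipschitz and positive on $(0,\infty)$, the hard instances satisfy Assumptions 1 and 2 of [1]. The known norm is essential in Theorem 2. Vectors inside the ball also fit these data, and the normalization is what identifies the parameter. The next theorem needs no normalization.

**Theorem 3.** For every $\tau\in(0,1/2]$ there is $\lambda>0$ for which the following class is hard. It consists of the $(\tau,\lambda)$-separated instances of
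$$y=\langle\beta_1^*,x\rangle^2+\langle\beta_2^*,x\rangle+\epsilon$$
with $\|\beta_j^*\|\le3$ and $x$ isotropic with $\|x\|_{\psi_1}\le4$. Separation may be required over all of $\mathbb R^p\times\mathbb R^p$.

**Remark 3.** Statistical query lower bounds cannot give these theorems. By Step 1 in the proof of Theorem 4, polynomially many moments, known to inverse polynomial accuracy, determine $R$ on $\Theta$ to any constant accuracy. The difficulty lies in computing the parameter from those moments.

## 5. Comparison with the Sub-Gaussian Case

**Theorem 4.** Under Assumption 1, fix $\kappa,\lambda>0$. There is an algorithm using $p^{C}$ samples and time that, whenever $\|x\|_{\psi_2}\le\kappa$, returns $\hat\beta\in\Theta$ with $R(\hat\beta)\le\min_\Theta R+\lambda$ with probability $0.9$. The joint law of $(x,z,y)$ is otherwise arbitrary.

The main tool is a signed form of the zero-bias transformation. It needs no condition on the coordinates of $x$.

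**Lemma 4.** Let $x$ be finitely supported with $\|x\|_{\psi_2}\le\kappa$. There are a random symmetric matrix $S$ and a random vector $x^*$, with $\|S\|\le C\kappa^2$ and $\|x^*\|_{\psi_2}\le C\kappa$, such that every polynomial $\phi$ satisfies
$$\mathbb E\phi(x)=\phi(\mathbb Ex)+\mathbb E\langle S,\nabla^2\phi(x^*)\rangle .$$

Regard $\beta$ as a vector in $\mathbb R^{kp}$, and put $\bar\beta=(1,\beta)$ and $r_0=\sqrt k\,r+1$. We use three terms.

- A *moment polynomial* is a sum of $O(1)$ terms $\mathbb E[w\langle\beta,X\rangle^i]$, each with $|w|$, $\|X\|_{\psi_2}$ and $i$ of order $O(1)$.
- A *test* for $N(\mu,\Sigma)$ is a function $q(\beta)=\bar\beta^TA\bar\beta$, with $A$ symmetric, that has mean zero when $\beta\sim N(\mu,\Sigma)$.
- A polynomial inequality is *certified* if the difference of its sides equals $s_0+(r_0^2-\|\beta\|^2)s_1$, where $s_0,s_1$ are sums of squares of degree $O(1)$.

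**Lemma 5.** Let $F$ be a moment polynomial and let $\|\mu\|^2+\operatorname{tr}\Sigma=O(1)$. After an arbitrarily small change in the coefficients of $F$, there are a number $a=O(1)$ and tests $q_l$, with matrices satisfying $\sum_lA_l^2\preceq C_1I$, such that $(F-a)^2\le\sum_lq_l^2$ is certified.

**Algorithm 1.** The input is an estimate $\hat F$ of a moment polynomial that approximates $R$, and a small constant $\eta$. Starting from the zero matrix, explore a binary tree of depth $C\eta^{-3}\log p$. At a node $H$:

1. Put $\rho=e^H/\operatorname{tr}e^H$. If $\rho_{00}<1/(2+2r_0^2)$, take the single matrix $A_1=e_0e_0^T-\rho_{00}I$ and go to step 5.
2. Let $N(\mu,\Sigma)$ be the law with $\mathbb E\bar\beta\bar\beta^T=\rho/\rho_{00}$. Draw a point from it and add the nearest point of $\Theta$ to a list.
3. Try values of $a$ on a grid of width $\eta/4$. By semidefinite programming, find tests with $\sum A_l^2\preceq2C_1I$ for which $(\hat F-a)^2\le\sum q_l^2+\eta^2$ is certified.
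4. Let $u$ be a top unit eigenvector of $\Sigma$. Append the tests $\langle u,\beta-\mu\rangle$, $\langle u,\beta-\mu\rangle^2-\|\Sigma\|$, and $\|\beta_j\|^2-\mathbb E\|\beta_j\|^2$ for $j\le k$.
5. Put $A=\sum_l g_lA_l$ with fresh standard Gaussians $g_l$. The children of $H$ are $H\pm\eta^2A$.

Return the list element with the smallest value of $\hat F$.

**Time Complexity Analysis.** The tree has $p^{O(1)}$ nodes. Both $\sum A_l^2$ and $\sum q_l^2$ are linear in the positive semidefinite matrix $\sum\operatorname{vec}(A_l)\operatorname{vec}(A_l)^T$, so step 3 is a semidefinite program of polynomial size. Inverse polynomial numerical errors are absorbed by $\eta$.

## 6. Omitted Proofs

**Proof of Proposition 1.** Clip $y$, each $z_j$ and each $\langle\beta_j,x\rangle$ to $[-T,T]$. These variables have uniformly bounded moments, so for a large constant $T$ the risk changes by at most $\lambda/4$ on $\Theta$. The clipped loss is bounded, and it is Lipschitz in the $k$ indices. Since $\mathbb E\|x\|^2\le Cp$, symmetrization and vector contraction [23] bound its expected uniform deviation by $C\sqrt{p/n}$. Minimize the clipped empirical risk and apply Markov's inequality. ∎

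**Proof of Lemma 1.** *Quadratic constraints.* We use Dinur's PCP theorem [24], followed by the standard linear-size gadget and degree reductions [25]. They give a not-all-equal 3-SAT formula on $m\le s\log^{O(1)}s$ variables, each occurring $O(1)$ times. It is satisfiable if the input formula is. Otherwise every assignment violates at least $\gamma_0m$ clauses, for an absolute $\gamma_0>0$.

For $\pm1$ literals, the indicator of a violated clause is $(l_1^2+l_1l_2+l_1l_3+l_2l_3)/4$. Hence an assignment $\sigma$ violates exact count $\sigma^TM_0\sigma$ of clauses, for a symmetric $M_0$ with $\|M_0\|=O(1)$. Let $\mathcal M$ be the span of $M_0$ and the traceless diagonal matrices.

In the unsatisfiable case we claim:
$$\text{for every unit }v\text{ there is }M\in\mathcal M\text{ with }\|M\|\le1\text{ and }v^TMv\ge\gamma_1, \tag{5}$$
where $\gamma_1>0$ is absolute. Put $\Delta=\sum_i|v_i^2-1/m|$. The traceless part of $\operatorname{diag}(\operatorname{sign}(v_i^2-1/m))$ has norm at most $2$ and takes the value $\Delta$ at $v$. Also, the sign vector $\sigma$ of $v$ satisfies $\|v-\sigma/\sqrt m\|^2\le\Delta$, so $v^TM_0v\ge\gamma_0-C\sqrt\Delta$. One of these two matrices, rescaled, gives (5).

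*The subspace.* Let $K=\lceil\sqrt m\rceil$ and $d=m^K$, and identify $(\mathbb R^m)^{\otimes2K}$ with the $d\times d$ matrices. Let $W$ consist of the fully symmetric tensors whose contraction in two slots with each $M\in\mathcal M$ vanishes. If $\sigma$ is a satisfying assignment, then $u=(\sigma/\sqrt m)^{\otimes K}$ has $uu^T\in W$.

*The product test.* Let $\Pi$ project onto the tensors that are invariant under each swap of slots $i$ and $K+i$. For a unit tensor $u$ of order $K$, let $\pi(u)=\|\Pi(u\otimes u)\|^2$, and let $\omega(u)$ be its largest squared inner product with a unit product tensor. We claim that
$$\pi(u)\le(1+\omega(u))/2. \tag{6}$$
This is clear for $K=1$. In general, take a singular value decomposition $u=\sum_i\sqrt{\nu_i}\,a_i\otimes u_i$ across the first slot. Then $\nu_i\omega(u_i)\le\omega(u)$. Symmetrizing the first pair of slots splits $u\otimes u$ into orthogonal terms indexed by $i\le j$. By induction,
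$$\pi(u)\le\sum_i\nu_i^2\pi(u_i)+\sum_{i<j}\nu_i\nu_j\le\frac12+\frac12\sum_i\nu_i^2\omega(u_i)\le\frac{1+\omega(u)}2 .$$

*Soundness.* Let the formula be unsatisfiable. Suppose that $B\in W$ has $\|B\|_F=1$ and an eigenvalue at least $\sqrt{1-\delta}>0$, with unit eigenvector $u$. Since $u$ lies in the range of $B$, it is a symmetric tensor. Since $\Pi B=B$, we have $\pi(u)\ge1-\delta$, and so $\omega(u)\ge1-2\delta$ by (6).

By Banach's theorem [26], the best product overlap of a real symmetric tensor is attained at some $v^{\otimes K}$ with $\|v\|=1$. Therefore
$$\|B-v^{\otimes2K}\|_F\le\|B-uu^T\|_F+\|uu^T-v^{\otimes2K}\|_F\le4\sqrt\delta .$$

Take $M$ from (5), and let $T$ be the symmetrization of $M\otimes v^{\otimes(2K-2)}$. Then $T\perp W$ and $\langle T,v^{\otimes2K}\rangle\ge\gamma_1$. Write $M=a\,vv^T+vw^T+wv^T+M'$ with $w\perp v$ and $M'v=0$. Placing the factors orthogonal to $v$ in different sets of slots gives orthogonal tensors, so
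$$\|T\|_F^2=a^2+\frac{4\|w\|^2}{2K}+\frac{\|M'\|_F^2}{\binom{2K}2}\le1+2+1 .$$
Thus $\gamma_1\le8\sqrt\delta$. Negative eigenvalues are handled by considering $-B$. ∎

**The common reduction.** Apply Lemma 1 to two formulas, obtaining subspaces $W_+$ and $W_-$. Let $\xi_\pm$ be the vectors (3), built from Gaussians $g_\pm$. Suppose that exactly one formula is satisfiable, and call its index $b^*\in\{\pm1\}$.

For each theorem we construct an instance in the stated class with two properties. It can be sampled in time $\operatorname{poly}(d)$ from $W_\pm$ alone, and any point within $0.3$ of a minimizer reveals $b^*$.

This proves hardness. Given a formula, form its two restrictions on the first variable. Run the estimator $O(\log s)$ times, stopping it at its time bound, and keep the restriction chosen by the majority. If both restrictions are satisfiable, either choice will do. Repeat for each variable and check the final assignment. Since $\log p\le\sqrt s\log^{O(1)}s$, the total time is $2^{o(s)}$ when $C_0$ is large.

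In all three constructions, $b$ is a uniform sign drawn afresh for each sample.

**Proof of Theorem 1.** *The design.* Let $g_0\sim N(0,1)$. Since $f$ is not a polynomial, it has infinitely many nonzero Hermite coefficients. Choose $j>24/\tau^2$ such that
$$\psi(\sigma)=\mathbb E[\mathrm{He}_j(g_0)f(\sigma g_0)]$$
is nonzero at $\sigma=1$. Let $\sigma_0$ be the smallest maximizer of $|\psi|$ on $[0,1]$. It is positive because $\psi(0)=0$.

Let $U,V$ be independent and uniform on $[-1,1]$. Choose polynomials $w_1,w_2$ such that, for $0\le i\le j$,
$$\mathbb E[w_1(U)U^i]=\mathbf 1\{i=j-3\},\qquad \mathbb E[w_2(V)V^i]=\mathbf 1\{i=j\}.$$

Work in $\mathbb Re_+\oplus\mathbb Re_-\oplus W_+\oplus W_-$. Put $\zeta=Ue_b+\xi_b$, and let $G$ be an independent standard Gaussian on the whole space. The constants $h\le h_0$ and $\Lambda$ are chosen below. With probability $1/2$, take
$$x=\sigma_0(G+hV\zeta),\qquad y=z\Lambda w_1(U)w_2(V).$$
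This component is centered, with covariance $\Gamma\preceq2I$. Otherwise take $x\sim N(0,2I-\Gamma)$ and $y=0$. The design is isotropic, it satisfies (4) by (2), and $y$ is bounded.

*The risk.* For $\beta\neq0$, write $v=\beta/\|\beta\|=(a_+,a_-,B_+,B_-)$ and $\sigma=\sigma_0\|\beta\|$. Let $\phi(t)=\mathbb Ef(\sigma(g_0+t))$. Gaussian integration by parts gives $\phi^{(j)}(0)=\psi(\sigma)$ and $\|\phi^{(j+1)}\|_\infty\le C$, uniformly for $\sigma\le1$. By Taylor's formula,
$$\mathbb E[zy\,f(\langle\beta,x\rangle)]=\frac{\Lambda h^j}2\Big(\frac{\psi(\sigma)}{j!}\,\mathbb E[w_1(U)\langle v,\zeta\rangle^j]+O(h)\Big).$$
By (2) and the choice of $w_1$, the inner expectation equals $\sqrt2\binom j3\sum_ba_b^{j-3}\operatorname{tr}B_b^3$. Also $\mathbb Ef(\langle\beta,x\rangle)^2\le C$. Hence
$$R(\beta)=\mathbb Ey^2-c_j\Lambda h^j\big(\Phi(\beta)+e(\beta)\big),\qquad \Phi(\beta)=\psi(\sigma_0\|\beta\|)\sum_ba_b^{j-3}\operatorname{tr}B_b^3 ,$$
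where $c_j>0$, $\Phi(0)=0$ and $|e(\beta)|\le C\big(h+(\Lambda h^j)^{-1}\big)$.

*Separation.* Put $\rho_{b^*}=1$ and $\rho_{-b^*}=1-\gamma$. Since $|\operatorname{tr}B^3|\le\|B\|\,\|B\|_F^2$,
$$\Phi(\beta)\le|\psi(\sigma_0\|\beta\|)|\sum_b\rho_b|a_b|^{j-3}\|B_b\|_F^3 .$$
The right side is a continuous function of five numbers, which range over a compact set independent of the dimension. It is maximal exactly when
$$\|\beta\|=1,\qquad a_{b^*}^2=1-3/j,\qquad\|B_{b^*}\|_F^2=3/j .$$
Moreover, $\Phi$ attains this maximum, at $B_{b^*}=\pm\sqrt{3/j}\,uu^T$ with the appropriate sign.

Such points lie within $\sqrt{6/j}<\tau/2$ of $\pm e_{b^*}$. By compactness there is a dimension-free $\eta>0$ such that $\Phi(\beta)\ge\max\Phi-3\eta$ implies $\operatorname{dist}(\beta,e_{b^*})\le\tau/2$.

Choose $h$ small and then $\Lambda$ large, so that $|e|\le\eta/2$. Rounding $\sigma_0$ to a nearby rational keeps $|e|\le\eta$. With $\lambda=c_j\Lambda h^j\eta$, every point of excess risk at most $\lambda$ lies within $\tau/2$ of $\pm e_{b^*}$. So the instance is $(\tau,\lambda)$-separated. An estimate with error $0.3$ reveals $b^*$, because $0.3+\tau/2<1/\sqrt2$. ∎

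For Theorem 2 we need one more fact.

**Lemma 6.** Let $B_n$ be symmetric matrices of arbitrary sizes, with bounded Frobenius norms and $\|B_n\|\le\rho\|B_n\|_F$. Let $a\ge0$. If $\mathbb P(Q(B_n)<-a-\eta)\to0$ for every $\eta>0$, then $\limsup\|B_n\|_F\le\rho a$.

**Proof.** Pass to a subsequence on which $\|B_n\|_F$ tends to its upper limit $D$, and on which the eigenvalues, ordered by modulus, tend to $\nu_1,\nu_2,\dots$. Apply the central limit theorem to the small eigenvalues (see [27]). Then $Q(B_n)$ converges in law to
$$Z=\varsigma g_0+\sum_{i\ge1}\nu_i(g_i^2-1),\qquad \varsigma^2/2+\sum_i\nu_i^2=D^2 .$$
By hypothesis $Z\ge-a$ almost surely. The summands are independent, so $\varsigma=0$ and all $\nu_i\ge0$.

With positive probability, $g_1,\dots,g_N$ are arbitrarily close to zero while the centered remainder is non-positive. Thus $\sum\nu_i\le a$. Finally, $D^2=\sum\nu_i^2\le\rho D\sum\nu_i\le\rho Da$. ∎

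**Proof of Theorem 2.** *The design.* Put $\delta=\tau/2$, $\alpha=(5+4\delta^2)^{-1/2}$ and $a=(\delta+\sqrt{1-\delta^2})/4$. Work in $\mathbb Re_1\oplus\mathbb Re_2\oplus W_+\oplus W_-$, and let $v_b=e_1+2be_2$. Draw $x$ and a label $\ell$ from the table, and set $y=z\ell+\epsilon$.

| Type | Probability | $x$ | $\ell$ |
|---|---|---|---|
| A | $1/4$ | $-\delta v_b-\sqrt8\,\xi_b$ | $0$ |
| B | $1/4$ | $-\sqrt{1-\delta^2}\,v_b$ | $0$ |
| C | $4a^2/3$ | $\frac3{4a}e_1$ | $f\big(\frac{3\alpha}{2a}\big)$ |
| D | the rest | $0$ | $0$ |

On the first two coordinates, types A and B contribute mean $-ae_1$ and second moment $\operatorname{diag}(1/4,1)$. Type C contributes $ae_1$ and $\operatorname{diag}(3/4,0)$. Each block $W_b$ has identity covariance, and all cross terms vanish. So $x$ is isotropic, and (2) gives $\|x\|_{\psi_1}\le4$.

Take a unit $u$ with $uu^T\in W_{b^*}$, and define the unit vector
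$$\beta^*=\alpha\,(2e_1+b^*e_2+2\delta\,uu^T).$$
On type A, its index is $-4\alpha\delta\langle u,g_b\rangle^2$ if $b=b^*$ and $0$ otherwise. On type B the index is non-positive, and on type C it is $3\alpha/(2a)$. Hence $\ell=f(\langle\beta^*,x\rangle)$ and (1) holds exactly, although the sampler uses neither $b^*$ nor $u$.

*Separation.* Consider any sequence of such instances, with unit vectors $\beta=(\mu,\theta,B_+,B_-)$ whose excess risk $\mathbb E(f(\langle\beta,x\rangle)-\ell)^2$ tends to zero. Pass to a subsequence on which $b^*$ is constant and $\mu$, $\theta$ and $D_b=\|B_b\|_F$ converge. We use the same letters for the limits.

Type C gives $\mu=2\alpha$, and type B then gives $|\theta|\le\alpha$. On type A the index is $-\delta(\mu+2b\theta)-2Q(B_b)$, and its positive part tends to zero in probability. By Lemma 6,
$$D_b\le\rho_b\,\delta(\alpha+b\theta),\qquad \rho_{b^*}=1,\quad\rho_{-b^*}=1-\gamma .$$
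Since $\|\beta\|=1$,
$$\alpha^2+4\delta^2\alpha^2=\theta^2+D_+^2+D_-^2\le\theta^2+2\delta^2(\alpha^2+\theta^2).$$
This forces $|\theta|=\alpha$ and $D_b=\delta(\alpha+b\theta)$ for both $b$. As $\rho_{-b^*}<1$, we conclude that $\theta=b^*\alpha$, $D_{-b^*}=0$ and $D_{b^*}=2\delta\alpha$.

Therefore $\limsup\|\beta-\beta^*\|\le4\delta\alpha<\tau$, so one $\lambda>0$ works for all the instances. Applied to a constant sequence, the argument shows that every minimizer has $(\mu,\theta)=(2\alpha,b^*\alpha)$. Since $\alpha>0.4$, an estimate with error $0.3$ has $\operatorname{sign}(\hat\mu\hat\theta)=b^*$. ∎

**Proof of Theorem 3.** *The design.* Let $\delta>0$ be a small rational and let $t\sim N(0,1)$. Work in $\mathbb Re_1\oplus\mathbb Re_2\oplus\bigoplus_b(\mathbb R^{d}\oplus W_b)$. Draw $x$ and $\ell$ from the table, and set $y=\ell+\epsilon$. Recall that $\xi_b$ is built from $g_b$.

| Type | Probability | $x$ | $\ell$ |
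|---|---|---|---|
| A | $1/4$ | $(t-1)e_1$ | $(t-1)^2$ |
| B | $1/4$ | $e_1+te_2$ | $1+t^2$ |
| C | $1/2$ | $\delta be_2+(g_b,\sqrt2\,\xi_b)$ | $\delta^2+2\delta$ |

The design is centered. Its covariance is diagonal, with entries in $[1/4,1]$. Whitening gives an isotropic design with $\|x\|_{\psi_1}\le4$, and it multiplies each parameter coordinate by a number in $[1/2,1]$. We argue before whitening.

Write $\beta_1=(\mu_1,\theta_1,(u_b,A_b)_b)$ and $\beta_2=(\mu_2,\theta_2,(w_b,B_b)_b)$. On type C the prediction is
$$\big(\delta b\theta_1+\langle u_b,g_b\rangle+Q(A_b)\big)^2+\delta b\theta_2+\langle w_b,g_b\rangle+Q(B_b). \tag{7}$$
Take a unit $u$ with $uu^T\in W_{b^*}$. Substitution shows that the prediction equals $\ell$ on all three types when
$$\mu_1=1,\quad\theta_1=b^*,\quad\theta_2=-2b^*,\quad u_{b^*}=2\sqrt\delta\,u,\quad w_{b^*}=-4\delta^{3/2}u,\quad B_{b^*}=-4\delta\,uu^T,$$
and all other coordinates vanish. So the model holds exactly, with $\|\beta_j^*\|\le3$.

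*Separation.* Take any sequence of instances and unconstrained parameters whose excess risk tends to zero. We may assume that $b^*$ is constant. Comparing the coefficients of powers of $t$ on types A and B gives
$$\mu_1^2\to1,\qquad\theta_1^2\to1,\qquad\mu_2\to0,\qquad\theta_2+2\mu_1\theta_1\to0 .$$

On type C, every Hermite component of the residual tends to zero in $L^2$. The component of degree four has squared norm $8\|A_b\|_F^4+16\operatorname{tr}A_b^4$, so $\|A_b\|_F\to0$. The component of degree zero then gives
$$\|u_b\|^2+\delta b\theta_2\to2\delta. \tag{8}$$
In particular $u_b$ is bounded, so $Q(A_b)$ contributes only $o(1)$ to (7) in $L^2$. The components of degrees one and two now give
$$\|w_b+2\delta b\theta_1u_b\|\to0,\qquad\|B_b+u_bu_b^T\|_F\to0 .$$

For $b=-b^*$, the last relation and Lemma 1 force $u_b\to0$. Then (8) gives $\theta_2\to-2b^*$, and hence $\mu_1\theta_1\to b^*$. All the blocks $u_b,w_b,A_b,B_b$ eventually have norm $O(\sqrt\delta)$.

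So $\limsup\operatorname{dist}(\beta,\beta^*)\le C\sqrt\delta<\tau$ for small $\delta$, which proves uniform separation. After whitening, every minimizer has $|\mu_1|,|\theta_1|\ge1/2$ and $\operatorname{sign}(\mu_1\theta_1)=b^*$. An error of $0.3$ preserves this sign. ∎

**Proof of Lemma 4.** Center and rescale $x$ so that Lemma 2 applies. Let $(Z_t)$ be a Brownian motion independent of $x$. Put $G=\Psi_x(Z_1)$ and $X_t=\mathbb E[G\mid x,Z_t]$. Then $X_0=x$, and $\|X_t\|_{\psi_2}\le C$ by Jensen's inequality.

The heat semigroup preserves Lipschitz constants, so $dX_t=J_t\,dZ_t$ with $\|J_t\|\le1$ (as in [18, Lemma 2.3]). Itô's formula gives
$$\mathbb E\phi(G)-\mathbb E\phi(x)=\frac12\int_0^1\mathbb E\langle J_tJ_t^T,\nabla^2\phi(X_t)\rangle\,dt,$$
$$\mathbb E\phi(G)-\phi(0)=\frac12\int_0^1\mathbb E\langle I,\nabla^2\phi(Z_t)\rangle\,dt .$$
Subtract the first identity from the second. Draw $t$ uniformly from $[0,1]$, and let $(S,x^*)$ be $(I,Z_t)$ or $(-J_tJ_t^T,X_t)$ with equal probability. ∎

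**Proof of Lemma 5.** We use induction on the degree. Degree zero is trivial. The conclusion is preserved under bounded linear combinations, because $N\sum_{l\le N}P_l^2-(\sum_{l\le N}P_l)^2$ is a sum of squares. So consider a single term $\mathbb E[w\langle\beta,X\rangle^i]$ with $|w|\le1$ and $i\ge1$.

Replace $(w,X)$ by its conditional expectation on a fine finite partition. This preserves the bounds and changes the coefficients arbitrarily little. Next write $w=(w+2)-2$. Reweighting the law by $(w+2)/\mathbb E(w+2)\le3$ keeps $X$ sub-Gaussian, so we may assume that $w=1$.

By Lemma 4,
$$\mathbb E\langle\beta,X\rangle^i=\langle\beta,\mathbb EX\rangle^i+i(i-1)\,\mathbb E\big[\beta^TS\beta\,\langle\beta,X^*\rangle^{i-2}\big].$$
Each term on the right has the form $\mathbb E[\bar\beta^TS'\bar\beta\,\langle\beta,X'\rangle^{i'}]$, with $i'<i$ and $\|S'\|,\|X'\|_{\psi_2}=O(1)$.

Split $\bar\beta^TS'\bar\beta=w'+q(\beta)$, where $w'$ is its mean under $N(\mu,\Sigma)$. Then $w'$ is bounded, and $q$ is a random test with the bounded matrix $A=S'-w'e_0e_0^T$. The part containing $w'$ is covered by the induction hypothesis. For the other part,
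$$\big(\mathbb E[q(\beta)\langle\beta,X'\rangle^{i'}]\big)^2\le\mathbb Eq(\beta)^2\cdot\mathbb E\langle\beta,X'\rangle^{2i'}\le C\,\mathbb Eq(\beta)^2 .$$
The first inequality is certified by Lagrange's identity. The second is certified by Lemma 3, after separating off the mean of $X'$.

Factoring $\mathbb E\operatorname{vec}(A)\operatorname{vec}(A)^T$ writes $\mathbb Eq^2$ as a finite sum $\sum q_l^2$ of squared tests, with $\sum A_l^2=\mathbb EA^2\preceq CI$. ∎

**Proof of Theorem 4.** *Step 1: reduction to a polynomial.* Clip $y$ and the $z_j$ at a large constant. By Bernstein's weighted approximation theorem [28], for any $c,\eta'>0$ there are polynomials $P_j$ with $|f_j(t)-P_j(t)|\le\eta'e^{c|t|}$ on $\mathbb R$. For small $c$ and $\eta'$, replacing each $f_j$ by $P_j$ gives a polynomial $F$ with $|F-R|\le\lambda/4$ on $\Theta$.

From $p^C$ samples we obtain, with probability $0.99$, an estimate $\hat F$ whose coefficients have any prescribed inverse polynomial accuracy. So far only sub-exponential tails have been used.

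Every monomial in $t\in\mathbb R^k$ is a linear combination of powers $\langle v,t\rangle^i$, and $\sum_jv_j\langle\beta_j,x\rangle=\langle\beta,v\otimes x\rangle$. So $F$ is a moment polynomial when $x$ is sub-Gaussian. In particular, it is $C$-Lipschitz on the ball of radius $r_0$.

At any node that reaches step 2 we have $\|\mu\|^2+\operatorname{tr}\Sigma\le1+2r_0^2$. Hence Lemma 5, together with $(P+P')^2\le2P^2+2P'^2$, shows that step 3 is feasible with slack.

Fix a minimizer $\beta^*$. At each node let $T(\beta)=\sum_l(\bar\beta^TA_l\bar\beta)^2$, summed over all its matrices. These matrices always satisfy $\langle A_l,\rho\rangle=0$ and $\sum A_l^2\preceq CI$. Call the node *good* if $T(\beta^*)\le\eta^2$. A node that skips step 2 has $T(\beta^*)\ge1/4$, so it is not good. From here on, constants do not depend on $\eta$.

*Step 2: a good node gives a good candidate.* At a good node, the first two tests of step 4 give $\|\Sigma\|\le\eta+\eta^2$. Let $\beta'\sim N(\mu,\Sigma)$, and pad $\Sigma$ with a zero row and column. Then
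$$\mathbb ET(\beta')=\sum_l\big(4\bar\mu^TA_l\Sigma A_l\bar\mu+2\operatorname{tr}(A_l\Sigma A_l\Sigma)\big)\le C\|\Sigma\|\le C\eta .$$
So $T(\beta')\le C\eta$ with probability $0.99$. On that event, the remaining tests of step 4 give $\big|\|\beta'_j\|^2-\|\beta_j^*\|^2\big|\le C\sqrt\eta$. Thus $\beta'$ is within $C\sqrt\eta$ of $\Theta$, and $\|\beta'\|\le r_0$.

The certificate places both $\hat F(\beta')$ and $\hat F(\beta^*)$ within $C\sqrt\eta$ of $a$. The listed point therefore has $F$-value at most $F(\beta^*)+C\sqrt\eta$.

*Step 3: a good node exists.* Follow the path that always takes the sign of $\bar\beta^{*T}A\bar\beta^*$. Consider the potential
$$\mathcal P(H)=\log\operatorname{tr}e^H-\frac{\bar\beta^{*T}H\bar\beta^*}{\|\bar\beta^*\|^2}\ge0,\qquad\mathcal P(0)=\log(kp+1).$$
At a node that is not good, $\mathbb E|\bar\beta^{*T}A\bar\beta^*|\ge\sqrt{2/\pi}\,\eta$. So the subtracted term grows by at least $c\eta^3$ in expectation.

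By the Golden–Thompson inequality, the first term grows by at most $\log\langle\rho,e^{\pm\eta^2A}\rangle$. Both inner products are at least $1$, because $\langle\rho,A\rangle=0$. For either sign, the growth is therefore at most $2\langle\rho,\cosh(\eta^2A)-I\rangle$.

The Gaussian moment bound $\|\mathbb EA^{2m}\|\le(2m-1)!!\,\|\sum A_l^2\|^m$ holds (cf. [29]). Indeed, each Wick pairing is a product of $2m$ operators, each equal to $\sum_lA_l\otimes e_l$ or its transpose, tensored with an identity. Hence the first term grows by at most $C\eta^4$ in expectation.

For small $\eta$, the potential thus falls by $c\eta^3/2$ in expectation at each step until a good node is reached. The expected number of steps is at most $C\eta^{-3}\log p$. By Markov's inequality, a tree $100$ times as deep contains a good node with probability $0.99$.

Applying Step 2 at the first good node on the path gives $R(\hat\beta)\le R(\beta^*)+\lambda/2+C\sqrt\eta$ with probability at least $0.9$. It remains to take $\eta$ small. ∎

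## 7. Conclusion

Under ETH, passing from sub-Gaussian to sub-exponential designs takes constant-accuracy estimation out of polynomial time, while its sample complexity stays $O(p)$. Three questions remain.

1. Is the exactly specified model (1), with a non-monotone link and an unknown norm, efficiently estimable under all sub-exponential designs?
2. On which side of the boundary do tails $e^{-t^\alpha}$ with $1<\alpha<2$ lie?
3. Is quasi-polynomial time sufficient? Our reductions use only the two properties in Lemma 1, so this is tied to finding a rank-one matrix in a subspace. The algorithm of [16] for that problem takes time $\exp(\tilde O(\sqrt d))$.

## References

[1] D. Wang, X. Guo, C. Guan, S. Li, J. Xu. Estimating stochastic linear combination of non-linear regressions efficiently and scalably. arXiv:2010.09265.

[2] D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

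[3] L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.

[4] M. Erdogdu, M. Bayati, L. Dicker. Scalable approximations for generalized linear problems. *JMLR*, 2019.

[5] S. Na, Z. Yang, Z. Wang, M. Kolar. High-dimensional varying index coefficient models via Stein's identity. *JMLR*, 2019.

[6] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[7] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning a single neuron via sharpness. arXiv:2306.07892.

[8] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550.

[9] S. Goel, A. Gollakota, A. Klivans. Statistical-query lower bounds via functional gradients. arXiv:2006.15812.

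[10] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.

[11] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[12] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. *Theory of Computing*, 2009.

[13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*, 2013.

[14] M. Soleimanifar, J. Wright. Testing matrix product states. *SODA*, 2022.

[15] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[16] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

[17] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

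[18] D. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

[19] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.

[20] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[21] F. Brandão, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.

[22] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[23] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[24] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[25] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[26] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.

[27] I. Nourdin, G. Poly. Convergence in law in the second Wiener/Wigner chaos. *Electron. Commun. Probab.*, 2012.

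[28] D. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, 2007.

[29] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.
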